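\documentclass[letterpaper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\ruleset}[1]{\textsc{#1}}
\newcommand{\cclass}[1]{\ensuremath{\mathord{\rm #1}}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Negative 4-CNF Formula Games and 4-Uniform Avoider--Enforcer Games Are \cclass{PSPACE}-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take a CNF formula and let two players alternately pick unassigned variables. One sets her variables to true and wants the formula satisfied; the other sets his to false and wants it falsified. This is Burke's ruleset \ruleset{By-Player-Anywhere-Different}. When all literals are negative, it is the Avoider--Enforcer game on a hypergraph, which was known to be \cclass{PSPACE}-complete for edges of size six. We prove that it is \cclass{PSPACE}-complete on 4-uniform hypergraphs of bounded degree, whoever moves first and whoever moves last. The reduction passes through a game with binary constraints in which the falsifying player chooses the order of play. When the satisfying player moves last, we also give a polynomial-time algorithm for Horn formulas with at most three literals per clause. For that order of play, four is therefore the exact threshold for both negative and Horn formulas, unless $\cclass{P}=\cclass{PSPACE}$.
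\end{abstract}

\section{Introduction}

\subsection{Boolean Formula Games}

Hardness proofs for combinatorial games often start from a game played on a Boolean formula. The standard one is \ruleset{QBF}, in which the variables are assigned in a fixed order. It is \cclass{PSPACE}-complete with three literals per clause \cite{SM}. Burke \cite{Burke} studied seven variants of \ruleset{QBF} whose rules are closer to those of board games. This paper concerns the following one.

\begin{definition}[\ruleset{By-Player-Anywhere-Different}]
The game is played on a CNF formula and a set of variables, some of which may not occur in the formula. The players, True and False, alternately \emph{take} a \emph{free} (unassigned) variable. Variables taken by True become true, and those taken by False become false. Once no variable is free, True wins if the formula is satisfied, and False wins otherwise.
\end{definition}

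We refer to True as ``she'' and to False as ``he''. We assume that the literals of each clause are on distinct variables. The \emph{width} of a formula is the largest number of literals in a clause. A formula is \emph{positive} or \emph{negative} if all of its literals are, and it is \emph{Horn} if no clause has two positive literals.

\subsubsection{Sample Game}

Let True move first on $(\overline{x_0}\vee\overline{x_1}\vee\overline{x_2})\wedge(\overline{x_2}\vee\overline{x_3}\vee\overline{x_4})$. There are five variables, so she also moves last.

\begin{itemize}
\item True takes $x_2$, leaving $(\overline{x_0}\vee\overline{x_1})\wedge(\overline{x_3}\vee\overline{x_4})$.
\item False would like to pass, but he must move. He takes $x_0$, and True answers with $x_1$.
\item False takes $x_4$. True answers with $x_3$ and wins.
\end{itemize}

\subsection{Positional Games and Clause Width}

A formula game is more useful for reductions when its clauses are short, and Burke ends by asking for hardness at width three for three of his rulesets. The question arises for the present ruleset too. Its hardness in \cite{Burke} comes from Schaefer's game on positive formulas, which is stated there for width three. Schaefer's theorem, however, is for width eleven \cite{Schaefer}.

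On positive formulas the ruleset is the \emph{Maker--Breaker} game, and the threshold is now known. Rahman and Watson \cite{RW} lowered the width needed for hardness to six, Koepke \cite{Koepke} to five, and Galliot \cite{Galliot} to four. Galliot, Gravier and Sivignon \cite{GGS} showed that width three is in \cclass{P}.

On negative formulas the ruleset is the mis\`ere counterpart of that game, the \emph{Avoider--Enforcer} game. The variables are the vertices of a hypergraph, and the variables of each clause form an \emph{edge}. True (Avoider) loses exactly when she takes a whole edge. A hypergraph is \emph{$k$-uniform} if all edges have size $k$.

Less is known on this side. Miltzow and Stojakovi\'c \cite{MS} proved \cclass{NP}-hardness for edges of size at most six, and Gledel and Oijid \cite{GO} proved \cclass{PSPACE}-completeness for 6-uniform hypergraphs. Galliot, Gledel and Parreau \cite{GGP} gave a polynomial-time algorithm for edges of size at most two. They gave another for edges of size at most three, provided that Avoider moves last and the hypergraph is \emph{linear}, meaning that no two edges share two vertices.

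\subsection{Results}

Our main result, Theorem~\ref{thm:main}, is that the Avoider--Enforcer game is \cclass{PSPACE}-complete on 4-uniform hypergraphs of bounded degree, for every choice of first and last player. Theorem~\ref{thm:horn} shows that four is best possible when True moves last, unless $\cclass{P}=\cclass{PSPACE}$: with that order of play, width three is in \cclass{P} even for Horn formulas. We do not settle width three when False moves last, nor for arbitrary signs. Table~\ref{table:main} gives a summary.

\begin{table}[ht]
\begin{center}
\begin{tabular}{|c|c|c||c|c|}
\hline
formulas & width & restriction & source & complexity\\ \hline\hline
positive & 3 & none & \cite{GGS} & in \cclass{P}\\ \hline
positive & 4 & bounded degree & \cite{Galliot} & \cclass{PSPACE}-complete\\ \hline
negative & 3 & linear, True last & \cite{GGP} & in \cclass{P}\\ \hline
negative & 6 & none & \cite{GO} & \cclass{PSPACE}-complete\\ \hline\hline
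negative & 4 & bounded degree & Section \ref{sec:negative} & \cclass{PSPACE}-complete\\ \hline
Horn & 3 & True last & Section \ref{sec:horn} & in \cclass{P}\\ \hline
\end{tabular}
\end{center}
\caption{\ruleset{By-Player-Anywhere-Different} by clause width}
\label{table:main}
\end{table}

The Maker--Breaker reduction for width four steers play by threats that must be answered at once. That method is unavailable for negative formulas, where a move never helps the player who makes it. The reductions in \cite{MS,GO} instead represent a literal by a pair of vertices, so a clause with three literals becomes an edge of size six. We keep their use of pairs, but put only two pairs in an edge. This takes two ingredients. The first is a hard game with binary constraints and no prescribed order of play (Section~\ref{sec:slots}). The second is a gadget with edges of size at most four that makes True give up one pair from a list, while letting her protect all the others (Section~\ref{sec:negative}).

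\section{Pairs, Chains and Traps}

As in \cite{GGP}, we specify the order of play by the last mover. \emph{Unless stated otherwise, True moves last.} False is then to move exactly when the number of free variables is even. In particular, he always has at least two options, so he can refuse any one variable for the rest of the game. A position is \emph{won} if True has a winning strategy and \emph{lost} otherwise.

\subsection{Short Clauses}

\begin{lemma}[Short clauses]
\label{lem:short}
With False to move, a position is lost if it has a clause with at most one literal, or a clause of the form $(u\vee\overline v)$.
\end{lemma}

\begin{proof}
False takes the variable of the positive literal, if there is one. He refuses the variable of the negative literal, if there is one.
\end{proof}

For a formula $f$ with free variables $u$ and $v$, to \emph{eliminate} the pair $\{u,v\}$ is to pass to the formula
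\[
f|_{u=\mathbf T,\,v=\mathbf F}\ \wedge\ f|_{u=\mathbf F,\,v=\mathbf T}
\]
on the other free variables. If $f$ is Horn, this deletes the clauses containing both $\overline u$ and $\overline v$, and erases the literals on $u$ and $v$ from all other clauses.

\begin{lemma}[Pair elimination]
\label{lem:pair}
If False is to move and $(\overline u\vee\overline v)$ is a clause, then eliminating $\{u,v\}$ does not change the winner.
\end{lemma}

\begin{proof}
Let $g$ be the new formula. If $g$ is won, True follows her strategy for $g$, and answers a move on $u$ or $v$ by taking the other one. At the end $g$ is true and $u\ne v$, so $f$ is true.

If $g$ is lost, False follows his strategy for $g$. Should True take $u$ or $v$, he refuses the other one and wins. Otherwise play reaches a position in which $g$ is false, only $u$ and $v$ are free, and False is to move. One of his two options makes $f$ false.
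\end{proof}

\subsection{Chains}

Consider a position reached from a negative formula, and let $T$ be the set of variables that True has taken. An edge of the original formula is \emph{live} if False has taken none of its variables.

\begin{definition}[Chain]
A \emph{chain} is a sequence $Q_1,\dots,Q_m$ of disjoint pairs of free variables, in which each $Q_i$ has a \emph{witness}. This is a live edge $e_i$ that contains none of the pairs $Q_1,\dots,Q_{i-1}$ and satisfies
\[
Q_i\subseteq e_i\subseteq T\cup Q_1\cup\dots\cup Q_i .
\]
The chain \emph{traps} a live edge if that edge contains none of the pairs $Q_i$ and has at most one variable outside $T\cup Q_1\cup\dots\cup Q_m$.
\end{definition}

\begin{lemma}[Traps]
\label{lem:trap}
If False is to move and some chain traps an edge, the position is lost. If True is to move, taking a variable of a chain is a losing move.
\end{lemma}

\begin{proof}
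The current formula has the edge $e\setminus T$ for each live edge $e$. Eliminating $Q_1,\dots,Q_{i-1}$ turns $e_i\setminus T$ into $Q_i$, so Lemma~\ref{lem:pair} applies to the pairs one after another. At the end, the trapped edge has become a clause with at most one literal, and Lemma~\ref{lem:short} applies.

If True takes a variable of $Q_i$, then $Q_1,\dots,Q_{i-1}$ is still a chain, and it traps $e_i$.
\end{proof}

\section{Slot Labeling}
\label{sec:slots}

We do not try to force False to play in a fixed order. Instead we introduce an intermediate ruleset in which he may choose any order. A related game in which a player chooses the order of the rounds is \ruleset{Paired SAT}, used by Gledel, Oijid, Tavenas and Thomass\'e \cite{GOTT}. Here we need the chooser to be False and the constraints to be binary.

\begin{definition}[\ruleset{Slot Labeling}]
There is a finite set of \emph{slots}. Each slot has its own two disjoint nonempty sets of \emph{labels}, $L^0$ and $L^1$. Some pairs of labels from different slots are listed as \emph{conflicts}. In each round, False \emph{opens} an unopened slot and names a bit $c$. True then chooses a label from the set $L^c$ of that slot. When all slots are open, True wins if no two chosen labels conflict.
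\end{definition}

\subsection{Sample Game}

Take two slots, $A$ and $B$. Under each bit, $A$ offers two labels, which carry the \emph{guesses} 0 and 1. Under bit $c$, slot $B$ offers a single label, which conflicts with the labels of $A$ that guess $1-c$.

\begin{itemize}
\item If False opens $B$ first, with bit $c$, then True later guesses $c$ at $A$ and wins.
\item If False opens $A$ first, he sees her guess, opens $B$ with the opposite bit, and wins.
\end{itemize}

Thus a label can be made safe for True exactly when False opens its slot too early. We use such labels to excuse her from decisions that she is not yet ready to make.

\subsection{\cclass{PSPACE}-completeness}

\begin{lemma}[\ruleset{Slot Labeling}]
\label{lem:slots}
\ruleset{Slot Labeling} is \cclass{PSPACE}-complete, even when each slot has at most 16 labels and the number of conflicts per label is bounded by an absolute constant.
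\end{lemma}

\begin{proof}
The game has polynomial length, so it is in \cclass{PSPACE}. For hardness, start with an instance of \ruleset{QBF} whose clauses have between one and three literals.

Replace the occurrences of each variable $v$ by new, innermost existential variables $v_1,v_2,\dots$, and add two-literal clauses expressing $v\leftrightarrow v_1$, $v_1\leftrightarrow v_2$, and so on. Each variable is now in at most five clauses. Next, replace each clause by an innermost existential variable whose possible values are the literals of that clause. Forbid each such value together with the assignment that makes the literal false. After inserting dummy variables, we have an equivalent \emph{ordered game}
\[
\forall y_1\,\exists x_1\cdots\forall y_N\,\exists x_N,
\qquad y_i\in\{0,1\},\quad x_i\in D_i,\quad 1\le|D_i|\le3.
\]
True wins it if no forbidden pair of assignments is made. Each variable is in a bounded number of forbidden pairs.

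Create slots $Y_i$ and $X_i$ for $1\le i\le N$. Their labels under bit $c$ are as follows.
\begin{itemize}
\item Slot $Y_i$ has a label $(c,g)$ for each $g\in\{0,1,\star\}$. It \emph{assigns} $y_i=c$ and \emph{guesses} $g$.
\item Slot $X_i$ has an \emph{honest} label $(c,d,g)$ for each $d\in D_i$ and $g\in\{0,1\}$. It assigns $x_i=d$ and guesses $g$.
\item Slot $X_i$ also has the \emph{excuse} $(c,\mathsf Y)$ and, if $i>1$, the excuse $(c,\mathsf X)$. Excuses neither assign nor guess.
\end{itemize}
There are three kinds of conflict.
\begin{enumerate}
\item Two labels conflict if their assignments form a forbidden pair.
\item The excuse $(c,\mathsf Y)$ at $X_i$ conflicts with every label of $Y_i$ whose guess is not $c$.
\item The excuse $(c,\mathsf X)$ at $X_i$ conflicts with every label of $Y_i$ whose guess is not $\star$. It also conflicts with every honest label of $X_{i-1}$ whose guess is not $c$.
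\end{enumerate}
This instance meets the bounds in the statement.

Suppose False wins the ordered game. He opens $Y_1,X_1,Y_2,X_2,\dots$ in that order, choosing the bits at the slots $Y_i$ by his winning strategy. Consider the round for $X_i$, and assume that the labels of $X_1,\dots,X_{i-1}$ are honest. If the label of $Y_i$ guesses 0 or 1, he names the opposite bit. If it guesses $\star$, he names the bit opposite to the guess at $X_{i-1}$, or any bit if $i=1$. In both cases every available excuse creates a conflict. So True either creates a conflict or is honest throughout, and in the latter case a forbidden pair appears.

Now suppose True wins the ordered game. She answers as follows.
\begin{itemize}
\item At $Y_i$, she guesses $c'$ if $X_i$ already carries the excuse $(c',\mathsf Y)$. Otherwise she guesses $\star$.
\item At $X_i$ with bit $c$, she uses the first of these rules that applies.
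\begin{itemize}
\item If $Y_i$ is unopened, she chooses $(c,\mathsf Y)$.
\item If $i>1$ and $X_{i-1}$ is unopened or carries an excuse, she chooses $(c,\mathsf X)$.
\item Otherwise, by induction on $i$, all of $y_1,x_1,\dots,x_{i-1},y_i$ have been assigned. She chooses an honest label that assigns $x_i$ by her winning strategy. It guesses $c'$ if $X_{i+1}$ already carries $(c',\mathsf X)$, and 0 otherwise.
\end{itemize}
\end{itemize}
If she chooses $(c,\mathsf Y)$ at $X_i$, then $Y_i$ is opened later and guesses $c$. If she chooses $(c,\mathsf X)$, then $Y_i$ was opened earlier and guessed $\star$. Moreover, an honest label at $X_{i-1}$ can only be chosen later, and it then guesses $c$. So there are no conflicts of the second or third kind.

Finally, the slots with honest labels are $X_1,\dots,X_k$ for some $k\ge0$. Hence all assignments made belong to one play of the ordered game, the one in which she follows her strategy against the bits named at $Y_1,\dots,Y_N$. That play has no forbidden pair.
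\end{proof}

\section{Negative 4-CNF}
\label{sec:negative}

We now simulate \ruleset{Slot Labeling} by a negative formula, writing its clauses as edges. Each slot gets a gadget on its own variables.

\subsection{The Slot Gadget}

Fix a slot. Take a rooted tree whose leaves are the labels in $L^0\cup L^1$ and whose internal nodes each have two children. Let $r$ be the root, and write $t^-$ for the parent of a node $t\ne r$.

The gadget has three \emph{control variables} $w,p_0,p_1$. Its \emph{tree variables} are $b_r$ and, for each node $t\ne r$, two variables $a_t$ and $b_t$. The total number is even. Put $P_r=\{b_r\}$, and $P_t=\{a_t,b_t\}$ for $t\ne r$. The edges are:
\begin{itemize}
\item the \textbf{selector} $\{w,p_0,p_1\}$;
\item a \textbf{link} $K_t=\{b_{t^-}\}\cup P_t$ for each node $t\ne r$;
\item a \textbf{fork} $F_t=P_t\cup\{a_s,a_{s'}\}$ for each internal node $t$, where $s$ and $s'$ are its children;
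\item two \textbf{guards}, $\{w\}\cup P_\lambda$ and $\{p_c\}\cup P_\lambda$, for each bit $c$ and each label $\lambda\in L^c$.
\end{itemize}
The whole formula consists of all the gadgets, together with a \textbf{conflict edge} $P_\lambda\cup P_\mu$ for each conflict $\{\lambda,\mu\}$. Every edge has size three or four.

\subsection{Sample Game}

Let $L^0=\{\lambda\}$ and $L^1=\{\mu\}$. The links are $\{b_r,a_\lambda,b_\lambda\}$ and $\{b_r,a_\mu,b_\mu\}$, and the only fork is $\{b_r,a_\lambda,a_\mu\}$. The intended play is as follows.

\begin{itemize}
\item False names the bit 0 by taking $p_0$. True takes $p_1$.
\item False takes $w$. Neither guard of $\lambda$ is live now.
\item True chooses the label $\lambda$ by taking $b_\lambda$. The free variables form the chain $\{b_r,a_\lambda\},\{a_\mu,b_\mu\}$.
\item From here True answers within these pairs. She never owns an edge of the gadget, and she never owns all of $P_\mu$. If False takes $b_r$, however, she ends up owning $P_\lambda$.
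\end{itemize}

\subsection{Pairings of the Tree}

Let $v\in P_t$ be a tree variable, and let $r=t_0,t_1,\dots,t_k=t$ be the path from the root to $t$. Define $M(v)$ to consist of these pairs:
\begin{itemize}
\item $K_t\setminus\{v\}$, if $t\ne r$;
\item $\{b_{t_{i-1}},a_{t_i}\}$ for $1\le i<k$;
\item $P_s$ for each node $s$ off the path.
\end{itemize}
They partition the tree variables other than $v$, and each link contains exactly one of them.

\begin{lemma}[Tree pairings]
\label{lem:tree}
Let $v$ be a tree variable.
\begin{enumerate}
\item[(a)] Every fork, and every set $P_\lambda$ with $\lambda$ a label, contains $v$ or a pair of $M(v)$.
\item[(b)] Unless $v=b_\lambda$ for some label $\lambda$, there is a fork that contains no pair of $M(v)$.
\item[(c)] If True has taken $v$ and the other tree variables are free, then $M(v)$ can be ordered as a chain whose witnesses are links.
\end{enumerate}
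\end{lemma}

\begin{proof}
(a) If $s$ is off the path, then $P_s$ is a pair of $M(v)$. If $s=t$, then $P_s$ contains $v$. This leaves the forks $F_{t_{i-1}}$ with $1\le i\le k$. Such a fork contains $\{b_{t_{i-1}},a_{t_i}\}$, which is a pair of $M(v)$ unless $a_{t_i}=v$.

(b) If $v=b_t$ with $t$ internal, use $F_t$. Here $a_t$, if it exists, is paired with $b_{t^-}$, and $a_s$ is paired with $b_s$ for each child $s$.

If $v=a_t$, use $F_q$, where $q=t^-$. Here $b_q$ is paired with $b_t$, and $a_q$, if it exists, is paired with $b_{q^-}$. For the sibling $s$ of $t$, the variable $a_s$ is paired with $b_s$. In both cases all partners lie outside the fork.

(c) Begin with $K_t\setminus\{v\}$, witnessed by $K_t$, if $t\ne r$. Continue up the path with $\{b_{t_{i-1}},a_{t_i}\}$ for $i=k-1,\dots,1$. The witness is $K_{t_i}$, whose third variable $b_{t_i}$ is in the previous pair. Then list the pairs $P_s$ off the path by increasing depth. The witness is $K_s$, whose third variable $b_{s^-}$ is $v$ or lies in an earlier pair.
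\end{proof}

\begin{lemma}[Losing moves]
\label{lem:losing}
Suppose True is to move and all tree variables of some gadget are free. Each of the following moves in that gadget loses:
\begin{enumerate}
\item[(a)] taking $w$;
\item[(b)] taking $p_c$ while $w$ and $p_{1-c}$ are free;
\item[(c)] taking a tree variable, unless it is $b_\lambda$ for some $\lambda\in L^c$ and False has taken both $w$ and $p_c$.
\end{enumerate}
\end{lemma}

\begin{proof}
In each case we find a chain that traps an edge after the move, and apply Lemma~\ref{lem:trap}.

(a) List the pairs $P_\lambda$ of all labels, witnessed by the guards $\{w\}\cup P_\lambda$. Then list the pairs $P_t$ of the internal nodes $t\ne r$ by decreasing depth, witnessed by the forks $F_t$. This chain traps $F_r$.

(b) Put the pair $\{w,p_{1-c}\}$, witnessed by the selector, in front of the sequence from (a). The result is a chain that traps $F_r$.

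(c) Let $v$ be the variable taken, and use the chain $M(v)$. If $v$ is not of the form $b_\lambda$, the chain traps the fork given by Lemma~\ref{lem:tree}(b). Suppose $v=b_\lambda$ with $\lambda\in L^c$. If False has not taken both $w$ and $p_c$, then some guard of $\lambda$ is live. Only its control variable lies outside the tree, and it contains no pair of $M(v)$, so it is trapped.
\end{proof}

\subsection{\cclass{PSPACE}-completeness}

\begin{theorem}[Negative 4-CNF \cclass{PSPACE}-completeness]
\label{thm:main}
Fix which player moves first and which player moves last. \ruleset{By-Player-Anywhere-Different} is \cclass{PSPACE}-complete on negative formulas with exactly four literals per clause, even when the number of clauses containing a variable is bounded by an absolute constant. Equivalently, the Avoider--Enforcer game is \cclass{PSPACE}-complete on 4-uniform hypergraphs of bounded degree.
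\end{theorem}

\begin{proof}
A play has one move per variable, so the game is in \cclass{PSPACE}. For hardness, take an instance from Lemma~\ref{lem:slots} and build the formula above. It has bounded degree and an even number of variables. We first show that the two games have the same winner when False moves first and True moves last.

\medskip\noindent\textbf{False wins \ruleset{Slot Labeling}.}
Call a gadget \emph{finished with label $\lambda$} if its control variables have been taken, True has taken $b_\lambda$, and its other tree variables are free. By Lemma~\ref{lem:tree}(c), those free variables form a chain. By Lemma~\ref{lem:trap}, True loses if she moves in a finished gadget. By Lemma~\ref{lem:losing}, she also loses if she moves in an untouched one.

False plays in phases. At the start of each phase it is his turn, and every gadget is untouched or finished. His strategy for \ruleset{Slot Labeling} gives an unopened slot and a bit $c$, and he takes $p_c$ in that gadget. By Lemma~\ref{lem:losing}, every reply other than $p_{1-c}$ loses. He then takes $w$. Now every reply loses except possibly $b_\lambda$ with $\lambda\in L^c$. Such a reply finishes the gadget, and he records $\lambda$ as True's answer in \ruleset{Slot Labeling}.

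Unless True makes one of these losing moves, two gadgets are eventually finished with conflicting labels $\lambda$ and $\mu$. The chain $M(b_\lambda)$ followed by the chain $M(b_\mu)$ is again a chain. It pairs $a_\lambda$ with $b_{\lambda^-}$ and $a_\mu$ with $b_{\mu^-}$, so it traps the conflict edge $P_\lambda\cup P_\mu$. Hence False wins.

\medskip\noindent\textbf{True wins \ruleset{Slot Labeling}.}
True always answers in the gadget where False has just played, and she keeps a private play of \ruleset{Slot Labeling}. When she \emph{adopts} a partition of a gadget's free variables into pairs, she answers each later move there by taking its partner. False then gets one variable of every adopted pair. Her play in a gadget depends on his first move in it.

\begin{itemize}
\item \emph{He takes a tree variable $v$.} She takes $w$, and adopts $M(v)$ together with $\{p_0,p_1\}$.
\item \emph{He takes a control variable.} Let $c=1$ if it is $p_1$, and $c=0$ otherwise. She opens this slot with bit $c$ in her private play, and her winning strategy gives a label $\lambda\in L^c$. She takes $p_{1-c}$. Exactly one of $w$ and $p_c$ is still free; call it $o$. There are two possibilities for his next move in this gadget.
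\begin{itemize}
\item If he takes a tree variable $v$, she takes $o$ and adopts $M(v)$.
\item If he takes $o$, she takes $b_\lambda$ and adopts $M(b_\lambda)$.
\end{itemize}
\end{itemize}

We check that False gets a variable of every edge. In all cases he gets a control variable, which handles the selector. Every link contains an adopted pair.

Suppose she adopted $M(v)$ after he took $v$. By Lemma~\ref{lem:tree}(a), he gets a variable of every fork and of $P_\mu$ for every label $\mu$. He therefore gets a variable of every guard.

Suppose instead that she took $b_\lambda$ and adopted $M(b_\lambda)$. No fork contains $b_\lambda$, so every fork contains an adopted pair by Lemma~\ref{lem:tree}(a). For each label $\mu\ne\lambda$, the pair $P_\mu$ is adopted, which handles the guards of $\mu$. The guards of $\lambda$ contain $w$ and $p_c$, and he has taken both.

So True owns no gadget edge, and she can own $P_\lambda$ only if $\lambda$ was chosen in her private play. That play follows a winning strategy, so its labels do not conflict, even if some slots are never opened. She therefore owns no conflict edge, and wins.

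\medskip\noindent\textbf{Other orders of play, and uniformity.}
The remaining steps are standard; see Proposition~2.4, Corollary~2.7 and Proposition~2.11 of \cite{GGP}. We include the short arguments.

To make True move first and last, add a variable that is in no edge. By Lemma~\ref{lem:losing}, all her other opening moves lose, and taking it gives the game above.

To make False move last, start from either of these two games and add a new variable $z$ and the edge $\{z\}$, keeping the same first player. If False won before, the same strategy still wins, since True cannot take $z$. If True won before, she follows her strategy and treats $z$ as already belonging to False. Suppose he really takes the variable that she is treating as his, and the game is not over. She then pretends that he took some other free variable, answers that move, and treats that variable as his from then on. The variables she ends up with are those of a winning play of the old game.

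Finally, replace an edge $e$ of size less than four by $e\cup\{u\}$ and $e\cup\{u'\}$, where $u$ and $u'$ are new. The winner of the old game follows the old strategy and answers a move on $u$ or $u'$ with the other one. If only these two remain on the winner's turn, the winner takes either. True gets exactly one of them, so she owns a new edge exactly when she owns $e$. The winner and the order of play are unchanged. Repeating this step makes the hypergraph 4-uniform. Each edge is replaced by at most eight edges, so the degree stays bounded.
\end{proof}

Continuing the last step gives \cclass{PSPACE}-completeness on $k$-uniform hypergraphs for every fixed $k\ge4$.

\section{Horn 3-CNF}
\label{sec:horn}

In this section all formulas are Horn and have width at most three, and True moves last. We write $f^x$ for the result of True taking $x$, and $f_z$ for the result of False taking $z$. For a set $S$ of variables, $f[S]$ is the formula on $S$ made of the clauses whose variables all lie in $S$.

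\subsection{Sample Game}

Let $f=(x_0\vee\overline{x_1}\vee\overline{x_2})\wedge(\overline{x_0}\vee x_1\vee\overline{x_2})$, with a fourth variable $x_3$ that is in no clause.

\begin{itemize}
\item False takes $x_3$, so True must be the first to move in $\{x_0,x_1,x_2\}$.
\item Each of her options leaves a clause of the form $(u\vee\overline v)$. She takes $x_0$, leaving $(x_1\vee\overline{x_2})$.
\item False takes $x_1$. True must take $x_2$, and loses.
\end{itemize}

The main task of the algorithm is to detect odd sets like this one, in which True cannot afford to move first.

\subsection{Membership in \cclass{P}}

\begin{definition}[Shield]
A set $M$ of disjoint pairs of variables \emph{covers} a clause if the clause contains $\overline u$ and $\overline v$ for some $\{u,v\}\in M$. It is a \emph{shield} for $f$ if it covers every clause with at most two literals and every clause with a variable in $\bigcup M$.
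\end{definition}

If a formula has a shield, so does any \emph{subformula}, obtained by deleting clauses and then some unused variables. It suffices to keep the pairs whose variables both remain. Shields can be found by propagation, much as in the 2-SAT algorithm of Even, Itai and Shamir \cite{EIS}.

\begin{lemma}[Shields]
\label{lem:shield}
Let $f$ have variable set $V$. In polynomial time one can find a shield for $f$ or determine that none exists. Suppose also that $|V|$ is even. If there is no shield, then $f$ is lost. If $M$ is the shield found, then $f$ has the same winner as $f[V\setminus\bigcup M]$.
\end{lemma}

\begin{proof}
Start with $M=\emptyset$. While $M$ is not a shield, choose an uncovered clause that has at most two literals or has a variable in $\bigcup M$. It has at most two literals outside $\bigcup M$. If these are exactly two negative literals, add their variables to $M$ as a pair. Otherwise, fail.

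Every shield $M^*$ contains $M$ throughout. Indeed, if $M\subseteq M^*$, then $M^*$ must cover the chosen clause, and it must use a pair disjoint from $\bigcup M$. So the procedure fails only when there is no shield.

If $|V|$ is even, each added pair can be eliminated by Lemma~\ref{lem:pair}. At a failure, the resulting formula has a clause to which Lemma~\ref{lem:short} applies. On success, the resulting formula is $f[V\setminus\bigcup M]$.
\end{proof}

Call a variable $z$ a \emph{strike} if there is no $x\ne z$ for which $(f_z)^x$ has a shield. Call a set $S$ of variables \emph{stuck} if there is no $x\in S$ for which $f[S]^x$ has a shield.

\begin{lemma}[Winning condition]
\label{lem:condition}
Suppose $f$ has an even number of variables and exactly three literals in each clause. Then $f$ is won if and only if it has no strike and no stuck set of odd size.
\end{lemma}

\begin{proof}
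If False takes a strike, every reply loses by Lemma~\ref{lem:shield}. Suppose $S$ is an odd stuck set. False plays outside $S$ for as long as $S$ is untouched. He can do so because the number of free variables on his turn is even. Thus True is the first to take some $x\in S$. The resulting formula has $f[S]^x$ as a subformula, so it has no shield and is lost.

Conversely, suppose there is no strike and no odd stuck set. We show by induction that $f[S]$ is won for every set $S$ of even size. The empty set is immediate. Otherwise let False take $z\in S$, and put $g=f[S]_z$. We claim that $g^x$ has a shield for some $x\in S\setminus\{z\}$.

Since $z$ is not a strike, some $(f_z)^y$ has a shield. If $y\in S$, take $x=y$. If not, $g$ is a subformula of $(f_z)^y$, so $g$ has a shield $M$. The set $R=S\setminus(\{z\}\cup\bigcup M)$ is odd, and hence is not stuck. Choose $x\in R$ and a shield $M'$ for $f[R]^x$. Every clause of $g$ is covered by $M$ or belongs to $f[R]$. Therefore $M\cup M'$ is a shield for $g^x$, which proves the claim.

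True takes this $x$. A shield covers all clauses that the two moves have shortened. So by Lemma~\ref{lem:shield}, $g^x$ has the same winner as $f[S']$ for a smaller set $S'$ of even size. By induction it is won.
\end{proof}

The parity argument in the next proof is a special case of a known result: Horn satisfiability remains in \cclass{P} when the parity of the number of true variables is prescribed \cite{BGG}. We prove the case we need.

\begin{theorem}[Horn 3-CNF with True last]
\label{thm:horn}
When True moves last, \ruleset{By-Player-Anywhere-Different} on Horn formulas of width at most three is in \cclass{P}.
\end{theorem}

\begin{proof}
If the number of variables is odd, try each opening move of True. Then apply Lemma~\ref{lem:shield}. Either the position is lost, or we obtain an equivalent formula $f$ that meets the hypotheses of Lemma~\ref{lem:condition}. Let $V$ be its set of variables. Strikes can be detected with at most $|V|^2$ shield tests, so it remains to look for an odd stuck set.

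Since subformulas inherit shields, a union of stuck sets is stuck. Each $W\subseteq V$ therefore has a largest stuck subset, $C(W)$. If $f[W]^x$ has a shield, then $x$ lies in no stuck subset of $W$. Repeatedly deleting such variables computes $C(W)$ in polynomial time.

Compute $C=C(V)$, and $C(V\setminus\{v\})$ for each $v\in C$. If one of these sets is odd, we are done. Suppose that they are all even. We show that every stuck set is then even.

For $v\in C$, put $D(v)=C\setminus C(V\setminus\{v\})$. This is an even set containing $v$. If $S$ is stuck and $v\in C\setminus S$, then $S\subseteq C(V\setminus\{v\})$, and so
\begin{equation}
\label{eq:closed}
D(v)\subseteq C\setminus S .
\end{equation}
In particular, $u\in D(v)$ implies $D(u)\subseteq D(v)$.

Partition $C$ into classes, putting $u$ and $v$ together when $D(u)=D(v)$. Then $D(v)$ is the union of the class of $v$ and of some classes whose members $u$ have $D(u)\subsetneq D(v)$. By induction on $|D(v)|$, every class is even. For a stuck set $S$, the set $C\setminus S$ is a union of classes by \eqref{eq:closed}. Since $S\subseteq C$ and $C$ is even, $S$ is even.
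\end{proof}

\section{Conclusions}

The Avoider--Enforcer game is \cclass{PSPACE}-complete on 4-uniform hypergraphs, as the Maker--Breaker game is. Negative formulas are Horn, so Theorems~\ref{thm:main} and~\ref{thm:horn} classify both families by width when True moves last. The game is in \cclass{P} for width at most three, and is \cclass{PSPACE}-complete for every larger fixed width.

The proofs also give two source problems for later reductions. Negative 4-CNF of bounded degree suits games in which both players would rather pass. \ruleset{Slot Labeling} suits games in which one player can follow the other from gadget to gadget, but no order of play can be imposed.

\section{Future Work}

\subsection{Linear Hypergraphs}

Our construction relies on edges that share two variables, since the single pair $P_\lambda$ protects True from several edges at once. It does not show whether the Avoider--Enforcer game stays hard on linear 4-uniform hypergraphs.

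\subsection{Width Three with Arbitrary Signs}

The proof of Theorem~\ref{thm:horn} uses both of its restrictions. If False moves last, he can no longer refuse a variable. If clauses may have two positive literals, he gains the forcing moves of the Maker--Breaker game. We leave open the complexity of \ruleset{By-Player-Anywhere-Different} on arbitrary 3-CNF formulas.

\begin{thebibliography}{99}

\bibitem{BGG} J.~Brakensiek, S.~Gopi and V.~Guruswami. CSPs with global modular constraints: algorithms and hardness via polynomial representations. In \emph{Proc.\ STOC}, 2019.

\bibitem{Burke} K.~Burke. $2^3$ quantified Boolean formula games and their complexities. arXiv:1401.3687, 2014.

\bibitem{EIS} S.~Even, A.~Itai and A.~Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM Journal on Computing}, 5(4):691--703, 1976.

\bibitem{Galliot} F.~Galliot. 4-uniform Maker-Breaker and Maker-Maker games are PSPACE-complete. arXiv:2509.13819, 2025.

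\bibitem{GGP} F.~Galliot, V.~Gledel and A.~Parreau. The Avoider-Enforcer game on hypergraphs of rank 3. arXiv:2503.21672, 2025.

\bibitem{GGS} F.~Galliot, S.~Gravier and I.~Sivignon. Maker-Breaker is solved in polynomial time on hypergraphs of rank 3. arXiv:2209.12819, 2022.

\bibitem{GO} V.~Gledel and N.~Oijid. Avoidance games are PSPACE-complete. In \emph{Proc.\ STACS}, 2023.

\bibitem{GOTT} V.~Gledel, N.~Oijid, S.~Tavenas and S.~Thomass\'e. On the complexity of Client-Waiter and Waiter-Client games. In \emph{Proc.\ ICALP}, LIPIcs 334, article 89, 2025.

\bibitem{Koepke} F.~O.~Koepke. Solving Maker-Breaker games on 5-uniform hypergraphs is PSPACE-complete. arXiv:2502.20271, 2025.

\bibitem{MS} T.~Miltzow and M.~Stojakovi\'c. Avoider-Enforcer game is NP-hard. arXiv:2208.06687, 2022.

\bibitem{RW} M.~L.~Rahman and T.~Watson. 6-uniform Maker-Breaker game is PSPACE-complete. \emph{Combinatorica}, 43(3):595--612, 2023.

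\bibitem{Schaefer} T.~J.~Schaefer. On the complexity of some two-person perfect-information games. \emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem{SM} L.~J.~Stockmeyer and A.~R.~Meyer. Word problems requiring exponential time. In \emph{Proc.\ STOC}, pages 1--9, 1973.

\end{thebibliography}

\end{document}
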